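\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
{\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}}
{\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\newenvironment{algbox}[1]
 {\par\medskip\hrule\smallskip\small\noindent{\bf Algorithm #1.}\ }
 {\par\smallskip\hrule\medskip}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tran}{Tran}
\DeclareMathOperator{\nov}{nov}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\gm}{\gamma}
\newcommand{\ld}{\lambda}
\newcommand{\dt}{\delta}
\newcommand{\sg}{\sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
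\newcommand{\synth}{\mathsf{Synth}}
\newcommand{\learn}{\mathsf{Learn}}
\newcommand{\ratio}{\mathsf{Ratio}}

\title{Learning Mixtures of Arbitrary Distributions\\ from an Unsegmented Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A mixture of $k$ arbitrary distributions on $[n]$ can be learned from groups of observations
that are known to share a constituent. Rabani, Schulman and Swamy showed that the group size,
or {\em aperture}, needed for this is $2k-1$. We show that the grouping can be dispensed with.
Our learner reads a single sequence of words whose constituent changes at unmarked times. The
changes are driven by a hidden Markov chain with any number of states. We assume only that
this chain moves with probability at most $\gm$ in each step, where $\gm$ is bounded below
$1/2$.

We learn the constituents and their frequencies to transportation distance $\e$ from
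$\poly(n,k,1/\e)\cdot k^{O(\gm/\e^2)}$ words, in polynomial time. As a consequence, the
parameters of a $k$-state hidden Markov model can be learned in {\em polynomial time} from one
trajectory if its holding probabilities are $1/2+\Omega(1)$, its emission distributions are
pairwise $\Omega(1)$ apart, and each state is visited with inverse-polynomial frequency. No
rank condition is needed, and the alphabet may have as few as $O(\log k)$ letters.

Both restrictions on $\gm$ reflect real thresholds. Learning is impossible at $\gm=1/2$, and
the exponent of $k$ must be unbounded once $\gm\gg\e^2\ln^2(1/\e)$. Finally, if an adversary
chooses the change times, the mixture is determined exactly when the changes are at least
$2k-1$ words apart. So hiding the boundaries costs no aperture at all.
\end{abstract}

\section{Introduction}\label{intro}
Consider a long sequence of words from a vocabulary $[n]$, each drawn from one of $k$ unknown
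distributions $p^1,\dots,p^k$, called {\em constituents} or topics. The constituent in force
changes from time to time, and the changes are not marked. Text that moves between subjects
and recordings with several speakers are commonly modeled in this way~\cite{GRW07,FSJW11}. Can
the constituents be learned from such a sequence when nothing is assumed about them?

For data that come in groups, the question was answered by Rabani, Schulman and
Swamy~\cite{RSS14}. They call $m$ independent words from one random constituent an
{\em $m$-snapshot}, and $m$ the {\em aperture}. They prove that aperture $2k-1$ is necessary
and sufficient for recovering a general $k$-mixture to arbitrary accuracy. Their algorithm and
its successors need snapshots that are guaranteed to be pure, and a stream does not supply
these. If we cut it into windows, the windows that contain a change introduce a bias that more
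data will not remove. Nor can we find the changes first. When a constituent lasts for three
words on average, the words may say little about which constituent is in force, even to
someone who knows the model.

The usual way around this is to assume that the constituents are linearly independent, so that
three consecutive words suffice~\cite{MR06,HKZ12,AHK12}. This is the assumption
that~\cite{RSS14} removed for grouped data. We remove it for streams.

\paragraph{Our results.}
Call a stream {\em $\gm$-drifting} if its constituent is a function of a hidden Markov chain
that leaves its current state with probability at most $\gm$ per step. The chain may have
infinitely many states, and need not be stationary, reversible or recurrent. For example, an
adversary may list the topics of a sequence of documents in any order, and give each document
a geometric length with any mean of at least $1/\gm$. The mixture to be learned weights each
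constituent by the fraction of the words that it produced. Throughout, $\gm\le\gm_0$ for a
fixed $\gm_0<1/2$. Hidden constants and the degrees of polynomials may depend on $\gm_0$.

Our main result (Theorem~\ref{main}) is that
\begin{equation}\label{bound}
\poly(n,k,1/\e)\cdot k^{O(\gm/\e^2)}
\end{equation}
words of a single $\gm$-drifting stream suffice to learn this mixture to transportation
distance $\e$, in polynomial time. There is no dependence on a rank, a separation, a minimum
weight, a mixing time, or the number of hidden states. For constant $\e$, the
bound~\eqref{bound} is polynomial in $n$ and $k$ even if the documents have mean length $2.1$.
For $\gm=O(\e^2)$ it is polynomial in $1/\e$ as well.

If the constituents are pairwise at least $\zeta$ apart in variation distance, the last factor
of~\eqref{bound} can be replaced by $(k/\e)^{O(\gm/\zeta^2)}$. For a $k$-state hidden Markov
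model (HMM) we then recover the transition matrix too (Theorem~\ref{hmm}). Thus, for an HMM
that is more likely to stay than to move, {\em pairwise separation of the emissions can
replace linear independence} as a condition for polynomial-time learning. Linear independence
requires $n\ge k$, whereas $O(\log k)$ letters can carry $k$ well-separated distributions.

Section~\ref{lower} shows that the conditions on $\gm$ are close to the truth. At $\gm=1/2$
the mixture is not identifiable. For smaller $\gm$, once $\sqrt\gm$ exceeds a constant
multiple of $\e\ln(1/\e)$, every algorithm needs
\[
k^{\Omega\left(\sqrt\gm/(\e\ln(1/\e))\right)}
\]
words when $\e\ge1/k$. So the exponent of $k$ stays bounded up to a drift rate of about $\e^2$
and no further; this locates the threshold to within a factor $\ln^2(1/\e)$. Above the
threshold our upper and lower exponents differ roughly quadratically, and we leave that gap
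open. We also make no attempt to match the near-linear dependence on $n$ of~\cite{RSS14}.

Finally, suppose that an adversary chooses the change times too, subject to their being at
least $m$ words apart. We show that such a stream yields the statistics of pure $m$-snapshots,
with the same $m$ (Theorem~\ref{seg}). Hence the threshold $2k-1$ of~\cite{RSS14} is unchanged
when the boundaries are erased.

\medskip
The main idea is to {\em synthesize} an aperture that the data do not provide. We would like
to slow the hidden chain to a halt, but all we can do is speed it up, by skipping words. If we
skip each word independently with a fixed probability, the transition matrix $T$ is replaced
by
\[
T_z=T\bigl(I-z(I-T)\bigr)^{-1},
\]
where $z\le0$ is determined by the skipping probability. Now $T_z=I$ at $z=1$, whatever $T$
is, and $\gm<1/2$ ensures that $T_z$ is analytic on a disc that contains this point. So we
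measure a statistic at several skipping rates and extrapolate to $z=1$. The result is the value
that the statistic would have on pure snapshots. For aperture $m$ and accuracy $\eta$, the
extrapolation amplifies the noise by $e^{O(\gm m)}\eta^{-O(1)}$.

This cost dictates the rest of the algorithm. We can afford only logarithmic aperture and
inverse-polynomial accuracy, and we obtain expectations rather than samples. The
moment-inversion algorithms for arbitrary mixtures use aperture $2k-1$ and exponentially fine
accuracy. In Section~\ref{sub} we therefore give a subroutine that works within our budget. It
learns to predict the next word of a pure snapshot. After $O(\ln k/\e^2)$ words, this
prediction is on average within $\e$ of the constituent itself.

\paragraph{Related work.}
For independent snapshots, Li et al.~\cite{LRSS15} removed the dependence of~\cite{RSS14} on
the width and the minimum weight of the mixture. The number of $(2k-1)$-snapshots was later
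reduced to $(k/\e)^{O(k)}$~\cite{GMSR20,FL23}. Vandermeulen and Scott~\cite{VS19} proved
identifiability at aperture $2k-1$ on general spaces.

Learning general HMMs is as hard as learning noisy parities~\cite{MR06}. The polynomial-time
algorithms of~\cite{MR06,HKZ12,AHK12} require linearly independent emissions. Other work
assumes parametric emissions~\cite{KNW13} or, in a hidden topic model, sufficiently scattered
ones~\cite{HFS18}. For $k>n$, the algorithms of Sharan et al.~\cite{SKLV17} and Bhaskara et
al.~\cite{BCPV19} treat random or smoothed emissions, and run in polynomial time when
$n=k^{\Omega(1)}$. The closest result to Theorem~\ref{hmm} is by Alexandrovich, Holzmann and
Leister~\cite{AHL16}. They prove that an ergodic HMM with an invertible transition matrix and
distinct emissions is identifiable, but give no bound on the sample size or running time. All
of this work concerns chains with a bounded number of states. A drifting stream has no finite
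description in general, so its law cannot be learned, although its constituents can.

Several of our tools have precedents. Increasing a noise level on purpose and extrapolating
back to zero is the idea of the SIMEX method~\cite{CS94} and of zero-noise extrapolation in
quantum computing~\cite{TBG17}. Our observation is that thinning a stream gives this control
over an unknown hidden chain. The oracle that we synthesize is a statistical query
oracle~\cite{Kea98}, and we reuse one stream for adaptive queries by the description-length
argument of~\cite{DFH15}. In Section~\ref{sub} we correlate the two halves of a snapshot to
work implicitly in a $k$-dimensional space, as was done for Gaussian and regression mixtures
in~\cite{LL22,DK24}. Liu and Moitra~\cite{LM25} solve convex programs at prediction time to
stop errors from compounding, in a model with conditional queries~\cite{KKMZ23}; we use a
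different program for the same purpose. The determinant potential in Lemma~\ref{size} is
standard in linear bandits~\cite{APS11}. Part (i) of Lemma~\ref{predict} is the argument
of~\cite{SKLV18}. Matching moments by counting, as in Section~\ref{lower}, was used for
Gaussians in~\cite{RV17}.

\section{Preliminaries}\label{prelim}

\subsection{Mixtures, snapshots, and streams}
A {\em $k$-mixture} $(w,P)$ consists of distributions $P=(p^1,\dots,p^k)$ on $[n]$ and a
probability vector $w$, which may have zero entries. We assume $k\ge2$. The constituents are
{\em $\zeta$-separated} if $\dtv(p^t,p^{t'})=\frac12\|p^t-p^{t'}\|_1\ge\zeta$ for $t\ne t'$.
For a string $x$, write $p^t(x)=\prod_sp^t_{x_s}$ and $\mu(x)=\sum_tw_tp^t(x)$. The
restriction $\mu_m$ of $\mu$ to $[n]^m$ is the law of an $m$-snapshot, and
$\mu(a\mid y)=\mu(ya)/\mu(y)$ is the law of the word that follows $y$.

\begin{definition}
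Let $H_1,H_2,\dots$ be a Markov chain on a countable set, with transition matrix $T$ and any
initial distribution. Let $\tau$ map its states to $[k]$. The associated {\em stream} is a
sequence of words $X_j\sim p^{\tau(H_j)}$ that are independent given the chain.

The stream is {\em $\gm$-drifting} if $T_{\sg\sg}\ge1-\gm$ for every state $\sg$. It is
{\em $m$-segmented} if $H_j=j$, so that $\tau$ is an arbitrary fixed schedule, and any two
indices $j$ with $\tau(j)\ne\tau(j+1)$ differ by at least $m$.

The {\em occupation mixture} of the first $N$ words is $(w,P)$, where
$w_t=\frac1N|\{j\le N:\tau(H_j)=t\}|$.
\end{definition}

The occupation mixture is our target. For a finite irreducible chain, its weights converge to
the stationary weights.

\subsection{Transportation distance}
We view a mixture as a probability measure on distributions. The distance
$\Tran(w,P;\tilde w,\tilde P)$ is the minimum of $\E[\dtv(p^t,\tilde p^{t'})]$ over all
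couplings of $t\sim w$ and $t'\sim\tilde w$.

\subsection{Tests and oracles}
A {\em test} of length $\ell$ is a program, possibly randomized, that computes a map
$\phi:[n]^\ell\to[-1,1]$. Its {\em profile} $\bar\phi\in[-1,1]^k$ is given by
$\bar\phi_t=\sum_xp^t(x)\E[\phi(x)]$, and its {\em mean} is $\sum_tw_t\bar\phi_t$. An
{\em oracle with aperture $m$ and tolerance $\eta$} takes any test of length at most $m$ and
returns a number within $\eta$ of its mean. We always take $\eta\le1/2$. Running times count
arithmetic operations. Appendix~\ref{background} lists the standard facts that we use.

\section{Our algorithm}\label{algo}
The algorithm relies on the following subroutine, which is described and analyzed in
Section~\ref{sub}. A {\em model} of length $L$ is a distribution $Q$ on $[n]^L$, given by a
program for the conditional probabilities $Q(a\mid y)$ with $|y|<L$.

\begin{theorem}\label{learnthm}
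There is a deterministic algorithm $\learn(L,\e)$ with the following guarantee. Given an oracle
for any $k$-mixture, with aperture $2L+4$ and tolerance $1/\poly(n,k,L,1/\e)$, it outputs a
model $Q$ with $\|\mu_L-Q\|_1\le\e$. The algorithm, its tests, and the program for $Q$ all run
in time $\poly(n,k,L,1/\e)$.
\end{theorem}

\paragraph{Algorithm overview.}
We run $\learn$ and answer its queries from the stream, using the procedure $\synth$ below. We
then sample next-word predictions from the learned model and cluster them.

We may assume $\gm_0\ge1/4$. Put $R=\frac{1+2\gm_0}{4\gm_0}\in(1,\frac32]$ and
$\varrho=(R-1)/3$. For $z\in[-\varrho,0]$, a {\em $z$-reading} of length $m$ at position $j$ is
a string $(X_{j_1},\dots,X_{j_m})$ with $j_1=j$ and independent geometric gaps:
\[
\Pr[j_{s+1}-j_s=g]=(1-\theta)\theta^{g-1}\quad(g\ge1),\qquad\text{where }\theta=\frac{-z}{1-z}.
\]
The integers $r$ and $W$ in $\synth$ are fixed in Lemma~\ref{extrap}.

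\begin{algbox}{1}
Input: words $X_1,\dots,X_N$ of a $\gm$-drifting stream, and $k,\gm,\e$.
Output: a $k$-mixture.

Let $\e_0$ be a sufficiently small constant multiple of $\e$. Set $L=\lceil\ln k/\e_0^2\rceil$.
If the constituents are known to be $\zeta$-separated, set
$L=1+\lceil2\ln(k/\e_0)/\zeta^2\rceil$ instead.
\begin{enumerate}
\item[A1.] {\bf Learning to predict.} Set $Q\leftarrow\learn(L,\e_0)$. Answer each query $\phi$
by $\synth(\phi,\eta)$, where $\eta$ is the tolerance that $\learn$ requires.
\item[A2.] {\bf Sampling predictions.} Draw $\lceil k/\e_0^2\rceil$ independent prefixes $y$ of
length $L-1$ from $Q$, and record the distributions $Q(\cdot\mid y)$.
\item[A3.] {\bf Clustering.} Run a constant-factor $k$-median algorithm on these points in the
metric $\dtv$. Return the centers, each weighted by the fraction of points assigned to it.
\end{enumerate}
\noindent{\bf Algorithm $\synth(\phi,\eta)$.}\ Input: a test $\phi$ of length $m$.
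\begin{enumerate}
\item[S1.] Let $z_i=-\varrho i/r$ and $\alpha_i=\prod_{i'\ne i}\frac{1-z_{i'}}{z_i-z_{i'}}$,
where $i,i'\in\{0,\dots,r\}$.
\item[S2.] For each $j\le N-W$, take a fresh $z_i$-reading $x^i$ at $j$ for every $i$, and set
$\Phi_j=\sum_i\alpha_i\phi(x^i)$. Omit the term of any reading that goes beyond position
$j+W-1$.
\item[S3.] Average the $\Phi_j$, round to a multiple of $\eta/2$, and clip to $[-1,1]$. Return
the result.
\end{enumerate}
\end{algbox}

We use two variants of $\synth$. For an $m$-segmented stream, take $W=m+1$ and replace S1 and
S2 by
\begin{equation}\label{segphi}
\Phi_j=m\,\phi(X_j,\dots,X_{j+m-1})
-\sum_{i=1}^{m-1}\phi(X_j,\dots,X_{j+i-1},X_{j+i+1},\dots,X_{j+m}).
\end{equation}
For learning transitions in a drifting stream, we let a test {\em mark} one of its $m-1$ gaps.
A marked gap equals $1$ in every reading.

\section{Analysis}\label{analysis}

\begin{theorem}\label{main}
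Fix $\gm_0<1/2$, and let $\gm\le\gm_0$ and $\e\in(0,1)$. There is
$N_0=\poly(n,k,1/\e)\cdot k^{O(\gm/\e^2)}$ for which the following holds. Given $N\ge N_0$
words of any $\gm$-drifting stream with $k$ constituents, Algorithm~1 runs in time
$N\cdot\poly(n,k,1/\e)$. With probability at least $0.9$, its output is within transportation
distance $\e$ of the occupation mixture.

If the constituents are $\zeta$-separated, where $\zeta\ge\e$, then the factor
$k^{O(\gm/\e^2)}$ can be replaced by $(k/\e)^{O(\gm/\zeta^2)}$.
\end{theorem}

\begin{theorem}\label{hmm}
Consider an HMM with states $[k]$, any initial distribution, $\zeta$-separated emission
distributions, and $T_{tt}\ge1-\gm$ for all $t$, where $\gm\le\gm_0<1/2$. Let $\e\le\zeta$ and
$w_0\le1/k$. There is a polynomial-time algorithm that reads one trajectory of length
\[
N\ge\poly(n,1/w_0,1/\e)\cdot(w_0\e)^{-O(\gm/\zeta^2)}
\]
and outputs $(\tilde P,\tilde T)$ such that the following holds with probability at least
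$0.9$. If every state is visited at least $w_0N$ times, then after relabeling,
$\dtv(p^t,\tilde p^t)\le\e$ and $|T_{tt'}-\tilde T_{tt'}|\le\e$ for all $t,t'$.
\end{theorem}

\begin{theorem}\label{seg}
The occupation mixture of an $m$-segmented stream can be estimated to within $\e$, with
probability at least $0.9$, in each of the following cases.

\noindent(i) $m\ge2k-1$, and $N$ is large enough in terms of $n$, $k$ and $\e$.

\noindent(ii) $m\ge C\ln k/\e^2$ for an absolute constant $C$, and $N\ge\poly(n,k,1/\e)$. In
this case the running time is polynomial.
\end{theorem}

Lemmas~\ref{analytic} and~\ref{extrap} bound the bias of $\synth$ on drifting streams, and
Lemma~\ref{telescope} does so on segmented streams. Lemma~\ref{oracle} deduces that $\synth$ is
a valid oracle for the occupation mixture. Lemma~\ref{predict} relates next-word predictions to
constituents. The three theorems are then proved in order.

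For a test $\phi$ and a hidden state $\sg$, let $\phi^\circ(\sg)=\bar\phi_{\tau(\sg)}$. Then
$\frac1N\sum_{j\le N}\phi^\circ(H_j)$ is the mean of $\phi$ under the occupation mixture. If
$\phi$ has a marked gap, we define $\phi^\circ(\sg)$ instead as the expectation of $\phi$ in
the following experiment. Draw $\sg'$ from row $\sg$ of $T$. Then draw the words before the gap
from $p^{\tau(\sg)}$ and the words after it from $p^{\tau(\sg')}$.

\begin{lemma}\label{analytic}
Let $\phi$ be a test of length $m$, and let $\sg$ be a state of a $\gm$-drifting stream. There
is a function $F$, analytic on a neighborhood of the disc $|z|\le R$, such that:

\noindent(i) for $z\in[-\varrho,0]$, $F(z)$ is the expectation of $\phi$ on a $z$-reading at
$j$, given $H_j=\sg$;

\noindent(ii) $F(1)=\phi^\circ(\sg)$;

\noindent(iii) $|F(z)|\le\exp\bigl(10\gm m/(1-2\gm_0)\bigr)$ for $|z|\le R$.
\end{lemma}

\begin{proof}
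For matrices indexed by hidden states, let $\|\cdot\|$ be the supremum of the absolute row
sums. Put $\Delta=I-T$, so that $\|\Delta\|\le2\gm$. Since $2\gm R\le(1+2\gm_0)/2<1$, the
matrix
\[
T_z=T(I-z\Delta)^{-1}=I+(z-1)\Delta(I-z\Delta)^{-1}
\]
is analytic on a neighborhood of the disc and equals $I$ at $z=1$. On the disc,
\[
\|T_z\|\le1+\frac{2\gm(R+1)}{1-2\gm R}\le1+\frac{10\gm}{1-2\gm_0}.
\]
For $z\in[-\varrho,0]$, the transition matrix across one gap of a $z$-reading is
\[
\sum_{g\ge1}(1-\theta)\theta^{g-1}T^g=(1-\theta)T(I-\theta T)^{-1}
=T\bigl((1-z)I+zT\bigr)^{-1}=T_z.
\]

Let $D_a$ be the diagonal matrix whose entry at a state $\sg'$ is $p^{\tau(\sg')}_a$. Let
$K_s=T$ if gap $s$ is marked, and $K_s=T_z$ otherwise. Define
\[
F(z)=\sum_{x\in[n]^m}\E[\phi(x)]\cdot\bigl(D_{x_1}K_1D_{x_2}\cdots K_{m-1}D_{x_m}\one\bigr)_\sg.
\]
Parts (i) and (ii) follow from the computations above. For (iii), replace each $K_s$ by its
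entrywise absolute value and use $\sum_aD_a=I$. This gives $|F(z)|\le\prod_s\|K_s\|$.
\end{proof}

\begin{lemma}\label{extrap}
One can choose $r=O(\gm m+\ln\frac1\eta)$ and $m\le W=O(m+\ln\frac1\eta)$ so that on every
$\gm$-drifting stream,
\[
\bigl|\E[\Phi_j\mid H_j]-\phi^\circ(H_j)\bigr|\le\eta/4
\qquad\text{and}\qquad
|\Phi_j|\le B:=\sum_i|\alpha_i|\le e^{O(\gm m)}\eta^{-O(1)}.
\]
\end{lemma}

\begin{proof}
Condition on $H_j=\sg$, and take $F$ from Lemma~\ref{analytic}. The sum $\sum_i\alpha_iF(z_i)$
is the value at $1$ of the polynomial that interpolates $F$ at $z_0,\dots,z_r$. We have
$|1-z_i|\le1+\varrho$, and $|u-z_i|\ge1+2\varrho$ when $|u|=R$. So Hermite's formula gives
\[
\Bigl|F(1)-\sum_i\alpha_iF(z_i)\Bigr|
\le\frac R{R-1}\Bigl(\frac{1+\varrho}{1+2\varrho}\Bigr)^{r+1}
\exp\Bigl(\frac{10\gm m}{1-2\gm_0}\Bigr).
\]
This is at most $\eta/8$ for some $r=O(\gm m+\ln\frac1\eta)$. For this $r$,
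\[
B\le\sum_{i=0}^r\frac{(1+\varrho)^r}{(\varrho/r)^r\,i!\,(r-i)!}
\le\Bigl(\frac{2e(1+\varrho)}\varrho\Bigr)^r\le e^{O(\gm m)}\eta^{-O(1)}.
\]
Since $\theta\le1/2$, each gap $g$ has $\E[(3/2)^g]\le3$. So a reading is omitted with
probability at most $3^m(2/3)^W$. The omissions change the expectation by at most
$B\,3^m(2/3)^W$, which is at most $\eta/8$ for some $W=O(m+\ln\frac1\eta)$.
\end{proof}

On a segmented stream an individual window can be badly biased, but the biases cancel.

\begin{lemma}\label{telescope}
On an $m$-segmented stream, the variables~\eqref{segphi} satisfy $|\Phi_j|\le B:=2m$, and
$\bigl|\sum_{j\le N'}\bigl(\E[\Phi_j]-\phi^\circ(j)\bigr)\bigr|\le6m$ for every $N'$.
\end{lemma}

\begin{proof}
The window $j,\dots,j+m$ contains at most one change. If it contains none, then
$\E[\Phi_j]=\phi^\circ(j)$.

Consider a change from $t$ to $t'$. Let $f_s$ be the expectation of $\phi$ when its first $s$
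words come from $p^t$ and the rest from $p^{t'}$. For $s=1,\dots,m$, consider the window that
has $s$ words before this change. In the sum in~\eqref{segphi}, $s-1$ terms drop a word before
the change and $m-s$ terms drop a word after it. So for this window
\[
\E[\Phi_j]=mf_s-(s-1)f_{s-1}-(m-s)f_s=sf_s-(s-1)f_{s-1}.
\]
Summing over $s$ gives $mf_m=m\bar\phi_t$, which is also the sum of $\phi^\circ(j)$ over these
$m$ windows. At most two such groups of windows are cut short by the ends of the range
$[1,N']$, and each of them contributes an error of at most $3m$.
\end{proof}

\begin{lemma}\label{oracle}
Suppose that a randomized algorithm sees the stream only through at most $K$ adaptive calls to
$\synth(\cdot,\eta)$, on tests of length at most $m$. Let $B$ and $W$ be as above, and let
$N\ge CKB^2W\eta^{-2}\ln(W/\eta)$ for a large constant $C$. Then with probability at least
$0.99$, every answer is within $\eta$ of $\frac1N\sum_{j\le N}\phi^\circ(H_j)$.
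\end{lemma}

\begin{proof}
Pad all tests to length $m$, and let $N'=N-W$. First fix a test $\phi$. The variable $\Phi_j$
depends only on fresh coins and on $X_j,\dots,X_{j+W-1}$. By the Markov property, the variables
$\Phi_j-\E[\Phi_j\mid H_j]$ with $j$ in one residue class modulo $W$ form a martingale
difference sequence. There are at most $2N'/W$ of them, each bounded by $2B$. We apply Azuma's
inequality to each class, with deviation $\eta N'/(4W)$, and obtain
\begin{equation}\label{azuma}
\Pr\Bigl[\Bigl|\frac1{N'}\sum_{j\le N'}\bigl(\Phi_j-\E[\Phi_j\mid H_j]\bigr)\Bigr|>\frac\eta4\Bigr]
\le2W\exp\Bigl(-\frac{\eta^2N'}{256B^2W}\Bigr).
\end{equation}
Outside this event the answer has four sources of error, each at most $\eta/4$. They are the
fluctuation in~\eqref{azuma}, the bias in Lemma~\ref{extrap}, the rounding, and end effects of
at most $2W/N+6m/N'$.

Now fix the algorithm's own coins. Each query is determined by the earlier answers, and an
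answer takes at most $7/\eta$ values. So at most $(7/\eta)^K$ queries can ever arise, and this
set does not depend on the stream. Imagine that the coins of $\synth$ are drawn in advance for
each of them. A union bound over~\eqref{azuma} completes the proof.
\end{proof}

\begin{lemma}\label{predict}
Let $Z\sim w$, let $Y$ consist of $L-1$ independent words from $p^Z$, and put
$\Gamma=\E\bigl[\dtv(p^Z,\mu(\cdot\mid Y))\bigr]$. Then (i) $\Gamma\le\sqrt{\ln k/(2L)}$, and
(ii) $\Gamma\le ke^{-(L-1)\zeta^2/2}$ if the constituents are $\zeta$-separated.
\end{lemma}

\begin{proof}
(i) Extend $Y$ by one more word from $p^Z$. The mutual informations
$I(Z;Y_s\mid Y_{<s})=\mathrm H(Y_s\mid Y_{<s})-\mathrm H(Y_1\mid Z)$ are non-increasing in $s$,
by exchangeability, and their sum is at most $\ln k$. So the $L$-th is at most $\ln k/L$. It
equals the expected Kullback--Leibler divergence of $p^Z$ from $\mu(\cdot\mid Y_{<L})$. Now
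apply the inequalities of Pinsker and Jensen.

(ii) The distribution $\mu(\cdot\mid Y)$ is the posterior average of the constituents. So
$\Gamma$ is at most the expected posterior weight of the wrong constituents, which is
\[
\sum_{t\ne t'}\sum_y\frac{w_tp^t(y)\,w_{t'}p^{t'}(y)}{\mu(y)}
\le\sum_{t\ne t'}\sqrt{w_tw_{t'}}\Bigl(\sum_a\sqrt{p^t_ap^{t'}_a}\Bigr)^{L-1}
\le k(1-\zeta^2)^{(L-1)/2}.\qedhere
\]
\end{proof}

\begin{proofof}{Theorem~\ref{main}}
Step A1 makes $\poly(n,k,1/\e)$ queries, with aperture $m=2L+4$ and tolerance
$\eta=1/\poly(n,k,1/\e)$. By Lemmas~\ref{extrap} and~\ref{oracle}, if
$N\ge\poly(n,k,1/\e)\cdot e^{O(\gm L)}$, then with probability at least $0.99$ all the answers
are valid for the occupation mixture $(w,P)$. Substituting the two choices of $L$ gives the two
bounds on $N_0$. Each query takes time $N\cdot\poly(n,k,1/\e)$, and steps A2 and A3 take time
$\poly(n,k,1/\e)$.

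Condition on the hidden trajectory and on a valid run of A1. Theorem~\ref{learnthm} holds for
every sequence of valid answers, so $\|\mu_L-Q\|_1\le\e_0$. Let $Z$ and $Y$ be as in
Lemma~\ref{predict}. Our choice of $L$ gives $\Gamma\le\e_0$. Moreover,
\[
\sum_y\mu(y)\,\|\mu(\cdot\mid y)-Q(\cdot\mid y)\|_1
\le\|\mu_L-Q\|_1+\sum_y|\mu(y)-Q(y)|\le2\e_0.
\]
Couple $Y$ with a prefix $Y'$ drawn from $Q$ so that $\Pr[Y\ne Y']\le\e_0$. Then
$\E[\dtv(p^Z,Q(\cdot\mid Y'))]\le3\e_0$.

Pair each sample in A2 with its own copy of $Z$ by this coupling. The empirical distribution of
these copies is at expected variation distance at most $\e_0$ from $w$. Hence the empirical
measure of the points in A2 is at expected transportation distance at most $4\e_0$ from
$(w,P)$. With probability at least $0.96$ the distance is at most $100\e_0$.

In that case the points have average distance at most $100\e_0$ from $\{p^1,\dots,p^k\}$.
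Moving each $p^t$ to the nearest point gives a $k$-median solution of average cost at most
$200\e_0$. So the output of A3 is within $O(\e_0)$ of the empirical measure, and therefore
within $\e$ of $(w,P)$. The total failure probability is at most $0.05$.
\end{proofof}

\begin{proofof}{Theorem~\ref{hmm}}
Run Algorithm~1 with accuracy $\e'=w_0\e/10$, and suppose that it succeeds and that every
$w_t\ge w_0$. Then each $p^t$ has an output constituent within $\e'/w_0=\e/10\le\zeta/10$. By
separation, these are distinct for distinct $t$. Relabel so that $\tilde p^t$ is the one near
$p^t$.

Let $\mathcal A$ be the family of sets $\{a:\tilde p^t_a>\tilde p^{t'}_a\}$. Classify a string
with empirical distribution $\pi$ as the $t$ that minimizes the score
$\max_{A\in\mathcal A}|\pi(A)-\tilde p^t(A)|$. If $\pi$ is within $\zeta/10$ of $p^t$ on every
set in $\mathcal A$, then $t$ scores at most $\zeta/5$ and every other index scores at least
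$3\zeta/5$. By Hoeffding's inequality, $\ell$ words from $p^t$ are therefore misclassified with
probability at most $2k^2e^{-\ell\zeta^2/50}$. This is at most $\e'$ for some
$\ell=O(\ln(k/\e')/\zeta^2)$.

For each pair $t,t'$, take the test of length $2\ell$, with the middle gap marked, that
indicates whether its two halves are classified as $t$ and $t'$. By Lemma~\ref{oracle}, applied
to all our queries together, $\synth$ evaluates it to within $\e'$. The answer is then within
$3\e'$ of $w_tT_{tt'}$. Classifying a single half gives $w_t$ to within $2\e'$. The ratio of
the two answers is within $5\e'/(w_0-2\e')\le\e$ of $T_{tt'}$. All tests have length
$O(\ln(1/(w_0\e))/\zeta^2)$, which gives the bound on $N$.
\end{proofof}

\begin{proofof}{Theorem~\ref{seg}}
An $m$-segmented stream is also $m'$-segmented for every $m'\le m$. Part (ii) is proved exactly
as Theorem~\ref{main}, with Lemma~\ref{telescope} in place of Lemma~\ref{extrap}.

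For (i), query the indicator of each string in $[n]^{2k-1}$. For large $N$, this determines
$\mu_{2k-1}$ to any desired accuracy. The $k$-mixtures form a compact space under $\Tran$. On
this space the map to $\mu_{2k-1}$ is continuous, and it is injective~\cite{RSS14,VS19}. So its
inverse is uniformly continuous, and any $k$-mixture that fits the answers is a good estimate.
\end{proofof}

\section{The snapshot problem: learning from an oracle}\label{sub}
In this section we prove Theorem~\ref{learnthm}. The mixture $(w,P)$ is now fixed, and we
discard its constituents of weight zero. Call a model {\em $b$-smooth} if all its conditional
probabilities are at least $1/b$. The main step is to estimate the likelihood ratio between the
snapshot distribution and any given smooth model.

\begin{lemma}\label{ratio}
There is a deterministic algorithm $\ratio(Q,\dt)$ that takes a $b$-smooth model $Q$ of length
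$\ell$ and outputs a function $\rho$ with
\[
\Pr_{x\sim Q}\bigl[\,|\rho(x)-\mu(x)/Q(x)|>\dt\,\bigr]\le\dt.
\]
It uses aperture $2\ell+4$. Its running time and inverse tolerance are
$\poly(n,k,\ell,b,1/\dt)$. Evaluating $\rho$, or any of the algorithm's tests, takes polynomial
time plus one pass of $Q$ along a string.
\end{lemma}

\subsection{Estimating a likelihood ratio}
Let $\mathcal H$ be $\R^k$ with the inner product $\ip uv=\sum_tw_tu_tv_t$. Profiles have norm
at most $1$ in $\mathcal H$. We cannot see profiles, but the oracle estimates their inner
products. Indeed, $\ip{\bar\phi}{\bar\psi}$ is the mean of the test that runs $\phi$ and $\psi$
on disjoint words and multiplies the results.

For $a\in[n]$, let $A_a$ multiply coordinate $t$ by $p^t_a$, and let $A_0=I$. These operators
are self-adjoint contractions. The vector $A_a\bar\psi$ is again a profile, of the test that
multiplies $\psi$ by the indicator that one further word equals $a$. For $x\in[n]^\ell$, define
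\[
\Lambda_s=\frac{A_{x_s}}{Q(x_s\mid x_{<s})},\qquad u_0=\one,\qquad u_s=\Lambda_su_{s-1}.
\]
Then $\|\Lambda_s\|\le b$, and coordinate $t$ of $u_s$ is $p^t(x_{\le s})/Q(x_{\le s})$. So
$\ip\one{u_\ell}=\mu(x)/Q(x)$ is the ratio that we want.

Any function $\chi:[n]^\ell\to[-1,1]$ {\em induces} a test $\chi^{(s)}$ of length $s$, which
extends its input to length $\ell$ by sampling from $Q$ and then applies $\chi$. Comparing
coordinates shows that
\begin{equation}\label{induce}
\E_{x\sim Q}[\chi(x)\,u_s]=\overline{\chi^{(s)}}.
\end{equation}

We maintain a {\em library} of tests $\psi_1,\dots,\psi_d$ of length at most $\ell$, where
$\psi_1\equiv1$. Let $S:\R^d\to\mathcal H$ have the columns $\bar\psi_j$. We want to track
$u_s$ within the span of the library. Projecting after each step could multiply the error at
each step, so we fit the whole sequence at once. Fix a small $\ld>0$, put $c_0=e_1$, and let
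$c_1,\dots,c_\ell\in\R^d$ attain the minimum in
\begin{equation}\label{qp}
J(x)=\min_{c_1,\dots,c_\ell}\ \sum_{s=1}^\ell
\Bigl(\|Sc_s-\Lambda_sSc_{s-1}\|^2+\ld^2\|c_s\|^2\Bigr).
\end{equation}
Our estimate is $\rho(x)=\ip\one{Sc_\ell}$. We will show that it is accurate when $J$ is
typically small, and that otherwise the residuals supply a new test for the library. Define
\[
g_s=Sc_s-\Lambda_sSc_{s-1},\qquad h_s=\Lambda_{s+1}g_{s+1}-g_s\ \ (s<\ell),\qquad h_\ell=-g_\ell.
\]

Let $U$ have the $D=d(n+1)^2$ columns $A_aA_{a'}\bar\psi_j$, for $a,a'\in\{0,\dots,n\}$ and
$j\le d$. Let $G=U^*U$ be their Gram matrix. Its entries are means of tests of length at most
$2\ell+4$. The program~\eqref{qp} and the value $\rho(x)$ depend on the mixture only through
$G$. Expanding the definition of $h_s$ gives $h_s=U\xi_s$, where $\xi_s\in\R^D$ is an explicit
linear function of $c_0,\dots,c_\ell$.

Setting $c_1=\dots=c_\ell=0$ in~\eqref{qp} shows that $J(x)\le b^2$. Hence $\ld\|c_s\|\le b$
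and $\|g_s\|\le b$, and so $\|G^{1/2}\xi_s\|=\|h_s\|\le2b^2$. It follows that the functions
\begin{equation}\label{cands}
x\mapsto\frac\ld b\,(c_s)_j\quad(j\le d),\qquad\qquad
x\mapsto\frac1{2b^2}\,(G^{1/2}\xi_s)_i\quad(i\le D)
\end{equation}
take values in $[-1,1]$. Let $\phi_{s,j}$ and $\phi'_{s,i}$ be the tests of length $s$ that
they induce. We call these the {\em candidates}. Finally, put $M=SS^*+\ld^2I$, and define the
{\em novelty} of a test by
\[
\nov(\phi)=\|M^{-1/2}\bar\phi\|^2=\min_{c\in\R^d}\bigl(\|c\|^2+\ld^{-2}\|\bar\phi-Sc\|^2\bigr).
\]
The second expression shows that the novelty is determined by inner products of profiles.

\begin{algbox}{$\ratio(Q,\dt)$}
Start with the library $\{\psi_1\}$.
\begin{enumerate}
\item[R1.] Estimate $G$ with the oracle, and form the candidates from this estimate.
\item[R2.] Estimate the novelty of every candidate. If some estimate is at least $2$, add that
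candidate to the library and return to R1.
\item[R3.] Output $\rho$, computed from the current estimate of $G$.
\end{enumerate}
\end{algbox}

A candidate stores the numerical matrix from which it was formed. To evaluate it, we make one
pass of $Q$ and solve one linear system. It never calls another test.

\begin{lemma}\label{precision}
A tolerance of $1/\poly(n,d,\ell,b,1/\ld)$ ensures the following. The computed versions of
$\rho$ and of the functions~\eqref{cands} are within $\ld$ of the exact ones at every $x$. The
novelty of each computed candidate is estimated to within $1$.
\end{lemma}

\begin{proof}
Symmetrize the estimate of $G$ and set its negative eigenvalues to zero. For tolerance $\eta$,
the result $\tilde G$ satisfies $\|\tilde G-G\|\le2D\eta$, and so
$\|\tilde G^{1/2}-G^{1/2}\|\le\sqrt{2D\eta}$. With either matrix, the minimizer of~\eqref{qp}
solves a linear system whose matrix is symmetric with least eigenvalue at least $\ld^2$. The
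entries of the system are affine in those of $G$, with coefficients $O(b^2)$. So the minimizer
moves by at most $\poly(n,d,\ell,b,1/\ld)\cdot\eta$, uniformly in $x$. Therefore $\rho$ and the
functions~\eqref{cands} move by at most $\poly(n,d,\ell,b,1/\ld)\cdot\sqrt\eta$. We clip the
latter to $[-1,1]$, which can only reduce the error. The novelty is the value of a regularized
least-squares problem of the same kind, so the same argument applies to it.
\end{proof}

\begin{lemma}\label{size}
The library never has more than $O(k\ln(k/\ld))$ tests.
\end{lemma}

\begin{proof}
Adding $\phi$ multiplies $\det M$ by $1+\nov(\phi)$, which is at least $2$. All eigenvalues of
$M$ lie in $[\ld^2,\ld^2+d]$, and $\dim\mathcal H\le k$. Hence $2^{d-1}\le(1+d/\ld^2)^k$.
\end{proof}

In the next two lemmas, all quantities are the exact ones for the final library.

\begin{lemma}\label{smallJ}
When the algorithm stops, $\E_{x\sim Q}[J(x)]\le9\ell Db^2\ld$.
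\end{lemma}

\begin{proof}
The gradient of~\eqref{qp} with respect to $c_s$ vanishes, which gives
\begin{equation}\label{stat}
S^*h_s=\ld^2c_s.
\end{equation}
For any sequence $v_0=0,v_1,\dots,v_\ell$ in $\mathcal H$, summation by parts gives
$\sum_s\ip{g_s}{v_s-\Lambda_sv_{s-1}}=-\sum_s\ip{h_s}{v_s}$. Take $v_s=Sc_s-u_s$, for which
$v_s-\Lambda_sv_{s-1}=g_s$. Using~\eqref{stat}, we get
$\sum_s\|g_s\|^2=\sum_s\ip{h_s}{u_s}-\ld^2\sum_s\|c_s\|^2$. That is,
\begin{equation}\label{dual}
J(x)=\sum_{s=1}^\ell\ip{h_s}{u_s}.
\end{equation}

By the polar decomposition, $U=VG^{1/2}$ for some $V$ with $\|V\|\le1$. By~\eqref{stat},
$Mh_s=\ld^2(Sc_s+h_s)$, and so
\[
h_s=\ld^2M^{-1}\bigl(Sc_s+VG^{1/2}\xi_s\bigr).
\]
Here $M$, $S$ and $V$ do not depend on $x$. Therefore~\eqref{induce} and~\eqref{cands} give
\[
\E_Q\ip{h_s}{u_s}
=\ld b\sum_{j\le d}\ip{M^{-1/2}Se_j}{M^{-1/2}\bar\phi_{s,j}}
+2\ld^2b^2\sum_{i\le D}\ip{M^{-1/2}Ve_i}{M^{-1/2}\bar\phi'_{s,i}}.
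\]
We have $\|M^{-1/2}S\|\le1$ and $\|M^{-1/2}\|\le1/\ld$. Every computed candidate has novelty at
most $3$, and its profile is within $\ld$ of the profile of the exact candidate. So each exact
candidate $\phi$ has $\|M^{-1/2}\bar\phi\|\le\sqrt3+1\le3$. Hence
$\E_Q\ip{h_s}{u_s}\le3\ld bd+6\ld b^2D\le9Db^2\ld$. Now sum over $s$ and use~\eqref{dual}.
\end{proof}

\begin{lemma}\label{shadow}
For every $x$ we have $|\rho(x)-\mu(x)/Q(x)|\le\kappa(x)\sqrt{J(x)}$, where $\kappa\ge0$ and
$\E_Q[\kappa]\le\ell\sqrt k$.
\end{lemma}

\begin{proof}
Unrolling the recursion gives $Sc_\ell-u_\ell=\sum_s\Lambda_\ell\cdots\Lambda_{s+1}g_s$. Take
the inner product with $\one$ and use $\|g_s\|\le\sqrt{J(x)}$. This proves the inequality with
$\kappa(x)=\sum_s\|\Lambda_{s+1}\cdots\Lambda_\ell\one\|$. In the expectation of the $s$-th
term, the conditional probabilities of $Q$ cancel. What remains is
\[
\sum_{y\in[n]^{\ell-s}}\Bigl(\sum_tw_tp^t(y)^2\Bigr)^{1/2}
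\le\sum_y\sum_t\sqrt{w_t}\,p^t(y)=\sum_t\sqrt{w_t}\le\sqrt k.\qedhere
\]
\end{proof}

\subsection{Proofs of Lemma~\ref{ratio} and Theorem~\ref{learnthm}}

\begin{proofof}{Lemma~\ref{ratio}}
By Lemma~\ref{size}, $D=O(n^2k\ln(k/\ld))$. So by Lemma~\ref{smallJ}, we can choose
$\ld=1/\poly(n,k,\ell,b,1/\dt)$ with $\ld\le\dt/2$ and $\E_Q[J]\le\dt^5/(32\ell^2k)$. By
Markov's inequality, each of the events $\kappa>2\ell\sqrt k/\dt$ and
$\sqrt J>\dt^2/(4\ell\sqrt k)$ has probability at most $\dt/2$. Outside these events,
Lemma~\ref{shadow} bounds the error of the exact $\rho$ by $\dt/2$. The computed $\rho$ differs
from it by at most $\ld$. The resource bounds follow from Lemmas~\ref{precision}
and~\ref{size}.
\end{proofof}

\begin{proofof}{Theorem~\ref{learnthm}}
Put $\beta=\e/(4L)$, $\dt=\e/(4L(n+1))$ and $b=n/\beta$. Algorithm $\learn$ builds $b$-smooth
models $Q_1,\dots,Q_L$, starting from the model $Q_0$ of length zero, and outputs $Q_L$. Given
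$Q_{\ell-1}$, let $Q'$ extend it by one uniform word, and set $\rho\leftarrow\ratio(Q',\dt)$.
For $y\in[n]^{\ell-1}$, let $q(a\mid y)$ be proportional to $\max\{\rho(ya),0\}$, or uniform if
all these values are zero. The model $Q_\ell$ extends $Q_{\ell-1}$ by the conditional
probabilities $(1-\beta)q(a\mid y)+\beta/n$.

Call $y$ {\em bad} if $|\rho(ya)-\mu(ya)/Q'(ya)|>\dt$ for some $a$. The bad strings have total
$Q_{\ell-1}$-probability at most $n\dt$. For any other $y$, the vector with entries
$Q'(ya)\max\{\rho(ya),0\}$ is within $\dt Q_{\ell-1}(y)$ of $(\mu(ya))_a$ in $\ell_1$.
Normalizing the two vectors gives
$\mu(y)\|q(\cdot\mid y)-\mu(\cdot\mid y)\|_1\le2\dt Q_{\ell-1}(y)$. Therefore
\begin{align*}
\|\mu_\ell-Q_\ell\|_1
&\le\|\mu_{\ell-1}-Q_{\ell-1}\|_1
+\sum_y\min\{\mu(y),Q_{\ell-1}(y)\}\,\|\mu(\cdot\mid y)-Q_\ell(\cdot\mid y)\|_1\\
&\le\|\mu_{\ell-1}-Q_{\ell-1}\|_1+2n\dt+2\dt+2\beta.
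\end{align*}
After $L$ steps the error is at most $\e$.

A pass of $Q_\ell$ along a string proceeds from left to right. At each position it solves $n$
instances of~\eqref{qp}, whose coefficients involve only conditional probabilities that the
pass has already computed. So a pass takes polynomial time, and so does the whole algorithm.
\end{proofof}

\section{Lower bounds}\label{lower}
The bounds in this section hold regardless of running time. In each case we give two streams
that are hard to tell apart, although every constituent of the first is far from every
constituent of the second. Their occupation mixtures are then far apart, whatever the hidden
trajectories are.

\begin{theorem}\label{lb}
(i) For $\gm=1/2$ and $k=n=2$, no algorithm achieves error less than $1/4$ with probability
$2/3$ on all $\gm$-drifting streams, however large $N$ is.

\noindent(ii) For $n=2$, no algorithm achieves error less than $1/(8k)$ with probability $2/3$
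on all $(2k-2)$-segmented streams, however large $N$ is.

\noindent(iii) Let $1/k\le\zeta\le1/40$ and $(320\,\zeta\ln(1/\zeta))^2\le\gm\le1/2$. Suppose
that an algorithm achieves error less than $\zeta/2$, with probability $2/3$, on all
$\gm$-drifting stationary HMMs with at most $k$ states and $\zeta$-separated emissions on
$O(\ln k)$ letters. Then
\[
N\ge\tfrac16\,k^{\sqrt\gm/(640\,\zeta\ln(1/\zeta))}.
\]
\end{theorem}

For part (iii), we find two separated mixtures whose moments agree up to a high degree, and
show that a snapshot of geometric length reveals little beyond those moments. Use the alphabet
$[d]\times\{\pm\}$. For $v\in[-1,1]^d$, let $p_v(j,\pm)=(1\pm v_j)/(2d)$. Then
$\dtv(p_v,p_{v'})=\|v-v'\|_1/(2d)$.

\begin{lemma}\label{match}
Let $\zeta\le1/40$ and $q=\lfloor d/(40\zeta)\rfloor$. There are probability measures
$\nu,\nu'$ on $[-1,1]^d$, with disjoint supports, that agree on all polynomials of degree at
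most $q$. The union of their supports has at most $\zeta^{-d}$ points, and the corresponding
distributions $p_v$ are $\zeta$-separated.
\end{lemma}

\begin{proof}
An $\ell_1$-ball of radius $2d\zeta$ has volume $(4d\zeta)^d/d!\le(4e\zeta)^d$. So a maximal
subset of the cube with pairwise $\ell_1$-distances at least $2d\zeta$ has at least
$(2e\zeta)^{-d}$ points. The polynomials of degree at most $q$ form a space of dimension
$\binom{q+d}d\le(e/(20\zeta))^d<(2e\zeta)^{-d}$. Choose $\binom{q+d}d+1\le\zeta^{-d}$ of the
points. Some nonzero signed measure on them annihilates all these polynomials, and in
particular has total mass zero. Let $\nu$ and $\nu'$ be its positive and negative parts,
normalized.
\end{proof}

\begin{lemma}\label{close}
Let $\mu_m$ and $\mu'_m$ be the $m$-snapshot distributions of the two mixtures in
Lemma~\ref{match}. For every $m$ and every $y>0$,
\[
\dtv(\mu_m,\mu'_m)\le(\cosh y)^m\,e^{-y(q+1)/2}\,(1+4/y)^d.
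\]
\end{lemma}

\begin{proof}
Fix a test $\phi$ of length $m$. Let $f(\omega)$ be its expectation on $m$ words from $p_v$,
where $v_j=\cos\omega_j$. This is a trigonometric polynomial, and it is even in each
$\omega_j$. If $\omega_j$ has imaginary part $\pm y$, then
$|1+\cos\omega_j|+|1-\cos\omega_j|=2\cosh y$. So when every $\omega_j$ has imaginary part
$\pm y$, we have $\|p_v\|_1=\cosh y$ and hence $|f(\omega)|\le(\cosh y)^m$. Shifting the
contours of integration gives $|\hat f(\iota)|\le(\cosh y)^me^{-y\|\iota\|_1}$ for every
frequency $\iota\in\mathbb Z^d$.

The terms of $f$ with $\|\iota\|_1\le q$ add up to a polynomial in $v$ of degree at most $q$,
on which $\nu$ and $\nu'$ agree. So the two means of $\phi$ differ by at most
\[
2\sum_{\|\iota\|_1>q}|\hat f(\iota)|
\le2(\cosh y)^me^{-y(q+1)/2}\Bigl(\sum_{i\in\mathbb Z}e^{-y|i|/2}\Bigr)^d.
\]
The inner sum equals $\coth(y/4)\le1+4/y$. The largest difference of means over all tests is
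$2\dtv(\mu_m,\mu'_m)$.
\end{proof}

\begin{proofof}{Theorem~\ref{lb}}
(i) Let the constituents be the two point masses on $[2]$. Let the chain start uniformly and
have all transition probabilities equal to $1/2$. The words are then independent fair bits.
This is also the stream of a single uniform constituent, which is at distance $1/2$ from both
point masses.

(ii) Section~6 of~\cite{RSS14} constructs two $k$-mixtures on two letters that have the same
$(2k-2)$-snapshot distribution, and in which every constituent of one is at distance at least
$1/(4k-2)$ from every constituent of the other. Concatenate independent $(2k-2)$-snapshots from
either mixture. This gives two random $(2k-2)$-segmented streams with the same law.

(iii) Let $d=\lfloor\ln k/\ln(1/\zeta)\rfloor$, so that $\zeta^{-d}\le k$ and
$d\ge\ln k/(2\ln(1/\zeta))$. Take $\nu$ and $\nu'$ from Lemma~\ref{match}. The first HMM starts
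from $\nu$ and, at each step, redraws its state from $\nu$ with probability $\gm$. The second
does the same with $\nu'$. Each stream is a concatenation of independent snapshots whose
lengths $m$ are geometric with mean $1/\gm$. We give the algorithm the first $N$ snapshots,
together with their boundaries, which can only help it.

Put $y=\sqrt\gm/2$. Then $\cosh y\le1+\gm/4$, and so
\[
\E[(\cosh y)^m]\le\frac{\gm(1+\gm/4)}{1-(1-\gm)(1+\gm/4)}\le2.
\]
Also $1+4/y\le9/\sqrt\gm\le1/\zeta$. By Lemma~\ref{close}, the laws of one snapshot in the two
streams are at variation distance at most
\[
2\exp\Bigl(-\frac{d\sqrt\gm}{160\zeta}+d\ln\frac1\zeta\Bigr)
\le2\exp\Bigl(-\frac{d\sqrt\gm}{320\zeta}\Bigr)
\le2k^{-\sqrt\gm/(640\,\zeta\ln(1/\zeta))}.
\]
The two occupation mixtures are always at distance at least $\zeta$, so the algorithm
identifies its stream with probability at least $2/3$. Hence $N$ times the last bound is at
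least $1/3$.
\end{proofof}

\begin{remark}
A bound on the total number of changes cannot replace our hypotheses. Run either of the two
streams in part (i) for $\gm N$ steps, and then stay with one fixed point mass. There are at
most $\gm N$ changes and the two laws coincide, yet the occupation mixtures are $\Omega(\gm)$
apart.
\end{remark}

\appendix
\section{Background facts}\label{background}

\begin{lemma}[Azuma]
If $Y_1,\dots,Y_N$ is a martingale difference sequence with $|Y_j|\le B$, then
$\Pr[|\sum_jY_j|>s]\le2\exp(-s^2/(2NB^2))$.
\end{lemma}

\begin{lemma}[Pinsker; Le Cam]
Any two distributions $p,q$ satisfy $\dtv(p,q)^2\le\frac12\mathrm{KL}(p\,\|\,q)$ and
$\sum_a\sqrt{p_aq_a}\le\sqrt{1-\dtv(p,q)^2}$.
\end{lemma}

\begin{lemma}[Hermite's formula; see Chapter 11 of~\cite{Tre13}]
Let $F$ be analytic on a neighborhood of the disc $|u|\le R$. Let $\Pi$ be the polynomial of
degree at most $r$ that agrees with $F$ at distinct interior points $z_0,\dots,z_r$. Then for
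$|z|<R$,
\[
F(z)-\Pi(z)=\frac1{2\pi\mathrm i}\oint_{|u|=R}\frac{F(u)}{u-z}\prod_{i=0}^r\frac{z-z_i}{u-z_i}\,du.
\]
\end{lemma}

\begin{lemma}[see Theorem X.1.1 of~\cite{Bha97}]
Positive semidefinite matrices satisfy $\|G^{1/2}-\tilde G^{1/2}\|\le\|G-\tilde G\|^{1/2}$ in
the operator norm.
\end{lemma}

\begin{lemma}[\cite{CGTS02}]
Given a finite list of points in a metric space, one can choose $k$ of them as centers, in
polynomial time, so that the total distance from the points to their nearest centers is within
a constant factor of the minimum.
\end{lemma}

\end{document}
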